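# Input-Output Stability of Gradient Descent at the Critical Step Size: Sharp $\ell_p$ Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the step size $2/L$, gradient descent need not converge, yet Moalemi and Forbes used the weak passivity theorem to show that a midpoint output is $\ell_2$-stable. This paper determines how far that guarantee extends, for the same input and output and a zero initial state. In dimension $n\ge2$, and for sector bounds $0<m<L$, the only exponent for which $\ell_p$-stability holds on the whole sector-bounded class is $p=2$. For smooth strongly convex functions, it holds exactly for $2\le p\le\infty$. For condition numbers $\kappa\ge2$ and horizons $T\ge\kappa^4$, the worst-case $\ell_p$ gain of both classes is found up to absolute constants, for every $p$ and $n$. In particular, for strongly convex functions and $p\ge2$, the normalized gain has order $\kappa\sqrt{\min\{p,n,\log T\}}$. Bounded inputs therefore give bounded outputs in every finite dimension, but with no dimension-free gain.

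## I. Introduction

A first-order optimization method can be studied as a linear system in feedback with a gradient [2], [3]. In [1], gradient descent (GD) is analyzed in this way for functions whose gradient lies in a sector with bounds $m<L$. The strong passivity theorem covers step sizes $\alpha<2/L$. At $\alpha=2/L$, the iterates may oscillate forever, but the weak passivity theorem still places one output in $\ell_2$ whenever the input is in $\ell_2$. In the absence of an input, this output is the error of the midpoint of two consecutive iterates. The approach is carried over to momentum methods in [4], again in $\ell_2$. Other robustness analyses, such as [5]–[7], concern mean-square or $\ell_2$ performance of linearly convergent methods.

For $\alpha<2/L$, GD is a contraction toward the minimizer, so it is $\ell_p$-stable for every $p$. The constants obtained from this argument diverge as $\alpha\to2/L$. This leaves open whether the guarantee of [1] at the critical step size is special to $\ell_2$, and in particular whether it survives persistent bounded disturbances. Table I gives the answer.

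**Table I.** Worst-case $\ell_p$ gain, up to absolute constants, for $n\ge2$, $\kappa=L/m\ge2$, and horizon $T\ge\kappa^4$. The input is normalized as in Section II-D.

| Function class | $1\le p\le2$ | $2\le p\le\infty$ |
|---|---|---|
| Sector-bounded gradient | $\kappa\,(T/\kappa)^{1/p-1/2}$ | $\kappa\,(T/\kappa)^{1/2-1/p}$ |
| Smooth and strongly convex | $\kappa+\sqrt\kappa\,T^{1/p-1/2}$ | $\kappa\sqrt{\min\{p,n,\log T\}}$ |

The closest precedent for the last entry concerns the last iterate of the subgradient method. Its error carries a logarithm of the horizon [8], and the question in [9] about its dependence on dimension was recently settled in [10]. There, too, the error grows with the dimension until it saturates at a logarithm of the horizon. Those results do not apply directly to the present loop, which oscillates and has unbounded gradients.

Several known ideas are used below. Comparing a trajectory with one of its earlier points is the technique of [8]. Summing convexity inequalities with exponential weights is in the spirit of the multipliers in [2]. Integration over level sets is the Garsia–Neveu argument [11]. Slow convergence caused by a flat convex profile appears in [12], [13].

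The contributions of this paper are:

1. Showing that, for $n\ge2$, the $\ell_2$ guarantee of [1] extends to no other exponent, and that no magnitude bound outside $\ell_2$ on the input keeps the output bounded.
2. Proving that strong convexity and smoothness restore $\ell_p$-stability exactly for $2\le p\le\infty$ when $n\ge2$.
3. Establishing the matching upper and lower bounds in Table I.

Section II fixes the feedback loop and its gain. Section III proves the bounds. Section IV treats fixed objectives and smaller step sizes, and Section V concludes.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, time is written as a subscript, and $\varepsilon_k=(-1)^k$. For a scalar sequence $a$, let $\bar a_k=(a_k+a_{k+1})/2$. The relation $A\asymp B$ means that $A/B$ lies between two positive absolute constants.

### B. Spaces and Operators

For $1\le p\le\infty$, the $\ell_p$ norm of $(|r_k|)_{k\ge0}$ is $\|r\|_p$, and that of $(|r_k|)_{0\le k<T}$ is $\|r\|_{pT}$. An operator is *$\ell_p$-stable* if it maps $\ell_p$ into $\ell_p$.

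### C. Function Classes

Let $0<m<L$. As in [1], $\mathcal S_{m,L}$ is the class of continuously differentiable $f:\mathbb R^n\to\mathbb R$ with a unique global minimizer $x^*$ such that

$$\langle\nabla f(x)-m(x-x^*),\;L(x-x^*)-\nabla f(x)\rangle\ge0\quad\text{for all }x .$$

It contains the class $\mathcal F_{m,L}$ of $m$-strongly convex, $L$-smooth functions. Throughout,

$$\kappa=L/m,\qquad \nu=\kappa-1,\qquad \sigma=1/\nu .$$

### D. Control Interpretation of Gradient Descent

Consider the transformed loop of [1, Theorem 3-ii], with feedthrough $D=\alpha/2$ and $\bar{\mathbf r}_2=\mathbf 0$. Write $r=D\mathbf r_1$ for its scaled input and $y=\mathbf y_1+D\mathbf u_1$ for its output. The loop is the explicit recursion

$$x_k=x^*+\xi_k+r_k,\qquad \xi_{k+1}=\xi_k+2r_k-\alpha\nabla f(x_k),\qquad y_k=x_k-x^*-D\nabla f(x_k).\tag{1}$$

Equivalently, $x_{k+1}=x_k-\alpha\nabla f(x_k)+r_k+r_{k+1}$. The cited theorem states that, for $f\in\mathcal S_{m,L}$ and $\alpha\le2/L$, $r\in\ell_2$ implies $y\in\ell_2$.

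Unless stated otherwise, $\alpha=2/L$ and $\xi_0=0$. All signals are zero at negative times. Replacing $f$ by $(f(x^*+\cdot)-f(x^*))/L$ allows the normalization $L=1$, $x^*=0$, $f(0)=0$.

**Definition 1.** For a function class $\mathcal C$, the worst-case gain $\Gamma_p(\mathcal C)$ in dimension $n$ over the horizon $T$ is the supremum of $\|y\|_{pT}/\|r\|_{pT}$ over $f\in\mathcal C$ and inputs with $\|r\|_{pT}\ne0$.

This gain is nondecreasing in $T$, by causality, and in $n$, by adding quadratic terms in the new coordinates.

Let $g_k=\nabla f(x_k)$ and $s_k=g_k-r_k$. Then

$$y_k=\tfrac12(\xi_k+\xi_{k+1}),\qquad s_k=\tfrac12(\xi_k-\xi_{k+1}).\tag{2}$$

Since $y_{k-1}-s_{k-1}=\xi_k=y_k+s_k$, it follows that

$$s_{k-1}+s_k=y_{k-1}-y_k,\tag{3}$$

$$\langle y_{k-1},s_{k-1}\rangle+\langle y_k,s_k\rangle+\tfrac12\big(|y_k|^2-|y_{k-1}|^2\big)=\tfrac12\big(|s_{k-1}|^2-|s_k|^2\big).\tag{4}$$

For $y=x-g$, the sector condition can be read from the identity

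$$\langle g-mx,\,x-g\rangle=(1-m)\big(\langle g,y\rangle-\sigma|y|^2\big)=\big(\tfrac{1-m}2\big)^2|x|^2-\big|g-\tfrac{1+m}2x\big|^2.\tag{5}$$

Now let $f\in\mathcal F_{m,1}$. Conjugation exchanges smoothness and strong convexity [14, Theorem 18.15], so $\phi=f^*-\frac12|\cdot|^2$ is convex and $\nu$-smooth. Hence $\Phi=\phi^*$ is $\sigma$-strongly convex, possibly extended-valued, and $\Phi\ge\Phi(0)=0$. Moreover, $y_k=\nabla\phi(g_k)$, so $g_k\in\partial\Phi(y_k)$ and

$$\Phi(a)\ge\Phi(y_k)+\langle g_k,a-y_k\rangle+\tfrac\sigma2|a-y_k|^2\quad\text{for all }a.\tag{6}$$

## III. Main Contribution

The upper bounds are derived first, followed by the examples that attain them. In this section $\kappa\ge2$, so that $\sigma\le1\le\nu$. The exceptions are Lemmas 6, 8, and 9, which hold for every $\kappa>1$.

### A. Upper Bounds

The first lemma collects what follows from the sector condition alone.

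**Lemma 1.** *For $1\le p\le\infty$, $\Gamma_p(\mathcal S_{m,L})\le2\nu(T/\nu)^{|1/2-1/p|}$. If $n=1$, then $\Gamma_p(\mathcal S_{m,L})\le\kappa$.*

*Proof.* By (2) and (5),

$$|\xi_{k+1}|^2-|\xi_k|^2\le4\langle y_k,r_k\rangle-4\sigma|y_k|^2.$$

With $E=\sum_{k<T}|y_k||r_k|$, summation gives $\|y\|_{2T}^2\le\nu E$ and $\|y\|_{\infty T}^2\le4E$. Hence $\|y\|_{qT}\le2\nu^{1/q}\sqrt E$ for all $q\ge2$.

For $p\ge2$, take $q=p$ and use $\sqrt E\le\sqrt\nu\,\|r\|_{2T}\le\sqrt\nu\,T^{1/2-1/p}\|r\|_{pT}$. For $p\le2$, take $q$ conjugate to $p$. Hölder's inequality gives $\sqrt E\le2\nu^{1-1/p}\|r\|_{pT}$, and $\|y\|_{pT}\le T^{1/p-1/2}\sqrt{\nu E}$ completes the bound.

If $n=1$, then $y_k=\theta_k(\xi_k+r_k)$ with $0\le\theta_k\le1-m$. Let $\vartheta_k=\min\{\theta_k,1-\theta_k\}$. Then $\theta_k\le\nu\vartheta_k$ and $|\xi_{k+1}|\le(1-2\vartheta_k)|\xi_k|+2\theta_k|r_k|$. For $p<\infty$, convexity yields

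$$|\xi_{k+1}|^p\le(1-2\vartheta_k)|\xi_k|^p+2\nu^{p-1}|r_k|^p .$$

Thus $\sum_{k<T}|\theta_k\xi_k|^p\le\nu\sum_{k<T}\vartheta_k|\xi_k|^p\le\nu^p\|r\|_{pT}^p$, and $\|y\|_{pT}\le(\nu+1)\|r\|_{pT}$. The case $p=\infty$ follows by taking a limit. ∎

**Lemma 2.** *For $1\le p\le2$, $\Gamma_p(\mathcal F_{m,L})\le8\nu+\sqrt{2\nu}\,T^{1/p-1/2}$.*

*Proof.* Let $V_k=\Phi(y_k)+\frac12|s_k|^2$. From (6) and (3),

$$V_k-V_{k-1}\le\langle r_k,y_k-y_{k-1}\rangle-\tfrac12|y_k-y_{k-1}|^2\le\tfrac12|r_k|^2 .$$

Therefore $\pi_k=V_{k-1}-V_k+\frac12|r_k|^2$ is nonnegative, and $\sum_{k<T}\pi_k\le\frac12\|r\|_{2T}^2$.

Taking $a=0$ in (6) gives $\langle g_k,y_k\rangle\ge\Phi(y_k)+\frac\sigma2|y_k|^2$. Substitution into (4) results in

$$|y_k|^2\le(1-\sigma)|y_{k-1}|^2+2|y_k||r_k|+2|y_{k-1}||r_{k-1}|+2\pi_k .$$

With $\gamma=1-\sigma/2\ge1/2$, this implies

$$|y_k|\le2|r_k|+\big[(\gamma|y_{k-1}|+2|r_{k-1}|)^2+2\pi_k\big]^{1/2}.$$

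By induction, $|y_k|\le a_k+b_k$, where $a_{-1}=b_{-1}=0$ and

$$a_k=\gamma a_{k-1}+2|r_k|+2|r_{k-1}|,\qquad b_k=(\gamma^2b_{k-1}^2+2\pi_k)^{1/2}.$$

Finally, $\|a\|_{pT}\le8\nu\|r\|_{pT}$ and $\|b\|_{2T}\le\sqrt{2\nu}\,\|r\|_{2T}\le\sqrt{2\nu}\,\|r\|_{pT}$, while $\|b\|_{pT}\le T^{1/p-1/2}\|b\|_{2T}$. ∎

For $p>2$, the storage function $|\xi_k|^2$ is too coarse, because it counts undamped oscillations that never reach the output. It is replaced by a quantity that measures how far the oscillation is from being undamped.

Fix $f\in\mathcal F_{m,1}$. Let $B=\lceil4\nu\rceil$ and $\eta=1/B$, so that $\eta\le\sigma/4\le1/4$. Define $w_k=\varepsilon_ks_k$ and

$$\begin{aligned}
H(v)&=\sup_{a_0,a_1}\,2\big[\langle v,a_0-a_1\rangle-\Phi(a_0)-\Phi(a_1)\big]\ge0,\\
\delta_k&=\nu\big(|r_{k-1}|^2+2|r_k|^2+|r_{k+1}|^2\big),\\
\Lambda_k&=\tfrac12\big(|w_{k-1}|^2-|w_{k+1}|^2\big)-\Phi(y_{k-1})-2\Phi(y_k)-\Phi(y_{k+1})+\delta_k .
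\end{aligned}$$

The moving averages

$$u_k=(1-\eta)u_{k-1}+\eta w_k,\qquad A_k=(1-\eta)A_{k-1}+\eta\Lambda_k$$

are taken to be zero for $k\le-2$.

**Lemma 3.** *For every $k$ and every $v\in\mathbb R^n$,*

$$\Lambda_k\le H(v)+\delta_k+\tfrac12\big(|w_{k-1}-v|^2-|w_{k+1}-v|^2\big)-\eta|w_{k-1}-2w_k+w_{k+1}|^2,\tag{7}$$

$$H(u_k)\le A_k,\qquad |y_{k+1}|^2\le2BA_k.\tag{8}$$

*Proof.* Extend $a_0,a_1\in\operatorname{dom}\Phi$ to a two-periodic sequence, and let $h(v)$ be the affine function under the supremum defining $H$. By (3),

$$w_{k-1}-w_{k+1}=\varepsilon_k(2y_k-y_{k-1}-y_{k+1}),\qquad |w_{k-1}-2w_k+w_{k+1}|=|y_{k+1}-y_{k-1}|.$$

Choose $a_k=y_k$ and $a_{k+1}=(y_{k-1}+y_{k+1})/2$. Strong convexity gives

$$H(v)\ge\langle v,w_{k-1}-w_{k+1}\rangle-\Phi(y_{k-1})-2\Phi(y_k)-\Phi(y_{k+1})+\tfrac\sigma4|y_{k+1}-y_{k-1}|^2,$$

which implies (7).

Now let $a_0,a_1$ be arbitrary, and put $e_j=|a_j-y_j|^2$. From (6) and Young's inequality,

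$$\langle s_j,a_j\rangle-\Phi(a_j)\le\langle s_j,y_j\rangle-\Phi(y_j)+\nu|r_j|^2-\tfrac\sigma4e_j.\tag{9}$$

By (3), $-2s_k=s_{k-1}+s_{k+1}+y_{k+1}-y_{k-1}$. Hence $h(w_k)$ is the sum of the left sides of (9) at $j=k-1,k,k+1$, with weights $1,2,1$, plus

$$\langle a_{k+1},y_{k+1}-y_{k-1}\rangle=\tfrac12(e_{k-1}-e_{k+1})+\tfrac12\big(|y_{k+1}|^2-|y_{k-1}|^2\big).$$

Apply (9), use (4) at $k$ and $k+1$, and note that $1-\sigma/2\le(1-\eta)^2$. This gives

$$h(w_k)+\tfrac12\big(e_{k+1}-(1-\eta)^2e_{k-1}\big)\le\Lambda_k .$$

Average this inequality over all times $j\le k$ with the weights $\eta(1-\eta)^{k-j}$, which sum to one. The terms in $e$ telescope, leaving $h(u_k)+\frac\eta2e_{k+1}\le A_k$. Taking the supremum over $a_0,a_1$ proves the first part of (8). Taking $a_0=a_1=0$ proves the second. ∎

Next, $A_k$ is completed to a storage function. Let

$$Q_k(v)=|w_k-v|^2+|w_{k+1}-v|^2,\qquad X_k=Q_k(u_k),$$

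$$W(a,b)=(1+\eta)|a|^2+\eta\langle a,b\rangle+(1-\eta)|b|^2,\qquad W_k=W(w_k-u_k,\,w_{k+1}-u_k),$$

and set $U_k=A_k+\frac\eta2W_k$. Since $|W_k-X_k|\le2\eta X_k\le X_k/2$, it follows from (8) that

$$0\le H(u_k)\le U_k-\tfrac\eta4X_k,\qquad |y_{k+1}|^2\le2BU_k.\tag{10}$$

Also, $U_k=0$ for $k\le-2$.

**Lemma 4.** *For every $k$,*

$$U_k-U_{k-1}\le\eta\delta_k-\tfrac{\eta^2}2X_{k-1}.\tag{11}$$

*Suppose that $j<t$ and $U_k\ge U_j$ for $j\le k\le t$, and let $\Delta=\sum_{k=j+1}^t\delta_k$. Then, for every $v$,*

$$\eta\sum_{k=j}^{t-1}X_k\le2\Delta,\tag{12}$$

$$\sum_{k=j}^{t-1}\big(U_k-H(v)\big)+B(U_t-U_j)\le5\Delta+X_t+\tfrac12\big(Q_j(v)-X_j-Q_t(v)\big),\tag{13}$$

$$\sum_{k=j+1}^t(U_k-U_j)\le8\Delta.\tag{14}$$

*Proof.* Let $a,b,c$ be the differences between $w_{k-1},w_k,w_{k+1}$ and $u_{k-1}$, respectively, and let $z=a-2b+c$. Then $W_{k-1}=W(a,b)$ and

$$W_k=W\big((1-\eta)b,\,c-\eta b\big)=(1-\eta)\big[(1-\eta^2)|b|^2-\eta\langle b,c\rangle+|c|^2\big].$$

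Use (7) with $v=u_{k-1}$, together with (8) and $\Lambda_k=A_{k-1}+B(A_k-A_{k-1})$. This yields

$$\begin{aligned}
2B(U_k-U_{k-1})&\le2\delta_k+W_k-W_{k-1}+|a|^2-|c|^2-2\eta|z|^2\\
&\le2\delta_k-\eta\big[|a|^2+2|b|^2+|c|^2+\langle b,z\rangle+2|z|^2-\eta\langle b,c\rangle\big].
\end{aligned}$$

Here $\langle b,z\rangle+2|z|^2\ge-|b|^2/8$ and $\eta\langle b,c\rangle\le(|b|^2+|c|^2)/8$. The bracket is therefore at least $|a|^2+|b|^2=X_{k-1}$. This proves (11), and summation proves (12).

Summing (7) over $j<k\le t$ and substituting $A_k=U_k-\frac\eta2W_k$ bounds the left side of (13) by

$$\Delta+\tfrac\eta2\sum_{k=j}^{t-1}W_k+\tfrac12(W_t-W_j)+\tfrac12\big(Q_j(v)-Q_t(v)\big).$$

By (12), the second term is at most $3\Delta/2$, and $-W_j/2\le-X_j/2+2\Delta$. Together with $W_t/2\le X_t$, this gives (13).

By (11), each term in (14) is at most $\eta\Delta$. This suffices if $t-j\le B$. Otherwise, (12) provides $t'\in[t-B,t-1]$ with $X_{t'}\le2\Delta$. Apply (13) on $[j,t']$ with $v=u_j$. Since $Q_j(u_j)=X_j$ and $H(u_j)\le U_j$, the terms of (14) up to $t'$ sum to at most $7\Delta$. The remaining terms, at most $B$ in number, contribute at most $\Delta$. ∎

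**Lemma 5.** *For $2\le p\le\infty$ and $T\ge3$,*

$$\Gamma_p(\mathcal F_{m,L})\le130\,\nu\sqrt{\min\{p,n,\log T\}}.$$

*Proof.* Let $q=p/2$, and take the norms of $U$ and $\delta$ over $I=\{-1,\dots,T-2\}$. By (10), $\|y\|_{pT}^2\le10\nu\|U\|_q$. Also, $\|\delta\|_q\le4\nu\|r\|_{pT}^2$. It is therefore enough to prove

$$\|U\|_q\le400\min\{q,n,\log T\}\,\|\delta\|_q.\tag{15}$$

*Dependence on $q$ and $T$.* For $\lambda>0$, apply (14) to each maximal interval of $\{k\in I:U_k>\lambda\}$, with $j$ the time preceding that interval. Then

$$\sum_{k\in I}(U_k-\lambda)_+\le8\sum_{k\in I:\,U_k>\lambda}\delta_k .$$

For $1<q<\infty$, integration against $\lambda^{q-2}\,d\lambda$ gives $\sum U_k^q\le8q\sum\delta_kU_k^{q-1}$. By Hölder's inequality,

$$\|U\|_q\le8q\|\delta\|_q,$$

and this extends to $q=1$ by continuity. If $q\ge q_0=\log T$, then

$$\|U\|_q\le\|U\|_{q_0}\le8q_0T^{1/q_0}\|\delta\|_q=8e\log T\,\|\delta\|_q .$$

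*Dependence on $n$.* Fix $J\in I$, and let

$$M=M_J=\max_{-2\le j<J}\frac1{J-j}\sum_{k=j+1}^J\delta_k .$$

It is claimed that $U_J\le200nM$. If $M=0$, this follows from (11). Suppose that $M>0$ and $U_J>200nM$.

Call $j\in[-2,J]$ a *record* if $U_k>U_j$ for all $k\in(j,J]$. The first record has $U_j=0$, and the last record is $J$. The record following $j$ minimizes $U$ on $(j,J]$, so (14) shows that consecutive records differ in value by at most $8M$.

Starting from the first record, it is therefore possible to select $2n+2$ records whose values increase by amounts in $(56M,64M]$. The last of these, $j^*$, satisfies $U_{j^*}\le192nM<U_J-8M$. By (11), $J-j^*>8B$. By (12), there is $t\in[J-B,J-1]$ with $X_t\le2(J-j^*)M$.

For each selected record $j$, define vectors in $\mathbb R^{2n}$ by

$$P_j=(w_j-w_t,\;w_{j+1}-w_{t+1}),\qquad Z_j=(w_j-u_j,\;w_{j+1}-u_j).$$

Let $i\le j$ be selected records, and let $N=t-j$. Then $N\ge7B$ and $J-j\le2N$, so $5\Delta+X_t\le14NM$ on the interval $[j,t]$. Since $|Z_i|^2=X_i$,

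$$\tfrac12\big(Q_j(u_i)-Q_t(u_i)\big)=\tfrac12|P_j|^2+\langle P_j,Z_i-P_i\rangle\le\tfrac34|P_j|^2+X_i-\langle P_i,P_j\rangle .$$

By (10) and $N\eta\ge4$, the left side of (13) with $v=u_i$ is at least $N(U_j-U_i)+X_i$. Consequently,

$$N(U_j-U_i)\le14NM+\tfrac34|P_j|^2-\langle P_i,P_j\rangle .$$

Taking $i=j$ gives $|P_j|^2\le56NM$. Taking $i<j$ then gives

$$\langle P_i,P_j\rangle\le N\big(56M-(U_j-U_i)\big)<0 .$$

However, $\mathbb R^{2n}$ contains at most $2n+1$ vectors with pairwise negative inner products. This contradiction proves the claim.

The discrete Hardy–Littlewood maximal inequality [15] states that $\|(M_J)_{J\in I}\|_q\le\frac q{q-1}\|\delta\|_q$ for $q>1$. Hence $\|U\|_q\le400n\|\delta\|_q$ for $2\le q\le\infty$. The range $q\le2$ is covered by the bound $8q$, and (15) follows. ∎

### B. Lower Bounds

Each example is built by prescribing the state first and then recovering the objective and the input. For the sector-bounded class, only the magnitudes of the state and the output need to be prescribed.

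**Lemma 6.** *Let $n\ge2$. Let $R_0=0$, $R_k\ge0$, $t_k>0$, and $\beta_k>0$ be finite or infinite sequences satisfying*

$$|R_{k+1}-R_k|\le2t_k\le R_k+R_{k+1},\qquad \beta_k>\sigma t_k+\frac{R_{k+1}^2-R_k^2}{4t_k}.\tag{16}$$

*In the infinite case, assume that $R_k\to\infty$ and that $\beta$ is bounded. Then there are $f\in\mathcal S_{m,L}$ and an input such that $|r_k|\le\beta_k$ and $|y_k|=t_k$.*

*Proof.* The first condition in (16) allows states to be chosen successively with $|\xi_k|=R_k$ and $|\xi_k+\xi_{k+1}|=2t_k$. Define $y_k$ and $s_k$ by (2), so that $\langle y_k,s_k\rangle=(R_k^2-R_{k+1}^2)/4$. By the second condition, the open set

$$\{r:\ |r|<\beta_k,\ \langle y_k,s_k+r\rangle>\sigma t_k^2\}$$

is nonempty. Choose $r_k$ in it so that the points $x_k=\xi_k+r_k$ are distinct. Let $g_k=s_k+r_k$ and $v_k=g_k-\frac{1+m}2x_k$. By (5), $|v_k|<\frac{1-m}2|x_k|$.

The points $x_k$ have no accumulation point. They are therefore the centers of disjoint, locally finite closed balls, with radii $\varrho_k$, on which $|v_k|\le\frac{1-m}2|x|$. With $\chi(\tau)=(1-\tau^2)_+^2$, define

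$$f(x)=\tfrac{1+m}4|x|^2+\sum_k\langle v_k,x-x_k\rangle\,\chi\big(|x-x_k|/\varrho_k\big).$$

The gradient of the $k$th summand is $v_k$ multiplied by a symmetric matrix with eigenvalues $\chi(\tau)$ and $\chi(\tau)+\tau\chi'(\tau)$, where $\tau=|x-x_k|/\varrho_k$. Both eigenvalues lie in $[-1,1]$. Thus $f$ is continuously differentiable and satisfies the sector condition, by (5). In particular, $0$ is its unique minimizer. Since $\nabla f(x_k)=g_k$, the loop (1) generates the prescribed states. ∎

**Lemma 7.** *For $n\ge2$, $T\ge8\kappa$, and $1\le p\le\infty$, $\Gamma_p(\mathcal S_{m,L})\asymp\nu(T/\nu)^{|1/2-1/p|}$.*

*Proof.* The upper bound is Lemma 1. For the lower bound, let $K=\lceil\nu\rceil\le2\nu$. Each of the following phases satisfies (16).

- *Ramp.* For $K$ steps, take $R_k=k$, $t_k=k+\frac12$, and $\beta_k=3$.
- *Charge.* From a radius of at least $K$, increase $R_k^2$ by $K$ at each step, with $t_k=K$ and $\beta_k=3$.
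- *Release.* From a radius $R$, decrease $R_k^2$ by $R^2/(2N)$ at each of $N\ge\nu$ steps. Take $t_k^2=\nu R^2/(8N)$, and take $\beta_k>0$ arbitrarily small.

For $p\le2$, use a ramp followed by a release with $N=T-K$. The ratio of the norms is, in the limit of small $\beta_k$ during the release, at least

$$\frac{K\sqrt{\nu/(8T)}\,(T/2)^{1/p}}{3K^{1/p}}\ge\tfrac1{17}\,\nu\,(T/\nu)^{1/p-1/2}.$$

For $p\ge2$, use a ramp, a charge of $T-2K$ steps, and a release with $N=K$. Then $R^2\ge KT/2$, so $t_k\ge\sqrt{\nu T}/4$ during the release. The ratio is at least $\frac1{12}\sqrt{\nu T}\,(\nu/T)^{1/p}$. ∎

The strongly convex examples are obtained from convex sets.

**Lemma 8.** *Let $C\subset\mathbb R^n$ be closed and convex, with $0\in C$. Then*

$$f_C(x)=\tfrac12|x|^2-\tfrac{1-m}2\operatorname{dist}(x,C)^2$$

*belongs to $\mathcal F_{m,1}$ and is minimized at $0$. Let $\xi$ be a sequence with $\xi_0=0$, and define $y$ and $s$ by (2). If each $y_k$ lies in the normal cone of $C$ at some $q_k\in C$, then $\xi$ is generated by $f_C$ and the input*

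$$r_k=q_k+\sigma y_k-s_k.\tag{17}$$

*Proof.* The gradient is $\nabla f_C(x)=mx+(1-m)\Pi_Cx$, where the projection $\Pi_C$ is monotone and nonexpansive and $\Pi_C0=0$. This proves the first statement. With (17), $x_k=q_k+(1+\sigma)y_k$, so $\Pi_Cx_k=q_k$. Hence $x_k-\nabla f_C(x_k)=(1-m)(1+\sigma)y_k=y_k$. ∎

The next lemma uses a short impulse to start an oscillation that leaks slowly into the output.

**Lemma 9.** *Let $\psi:[0,\lambda]\to[0,\infty)$ be convex and continuously differentiable. Assume that $\psi(0)=0$ and $0<2\nu\psi(a)\psi'(a)<a$ on $(0,\lambda]$. Then there are $f\in\mathcal F_{m,L}$ on $\mathbb R^2$, an input with*

$$\|r\|_1\le(\tfrac32+\sigma)\lambda+(1+\kappa)\psi(\lambda),$$

*and numbers $\lambda=a_1>a_2>\dots>0$ such that, for $k\ge1$,*

$$|y_k|\ge t_k:=\tfrac\nu2\big(\psi(a_k)+\psi(a_{k+1})\big),\qquad a_k-a_{k+1}=2t_k\psi'(\bar a_k).\tag{18}$$

*Proof.* Given $a_k$, the intermediate value theorem provides a solution $a_{k+1}\in(0,a_k)$ of the equation in (18). Let

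$$C=\{(b,c):|b|\le\lambda,\ -\psi(\lambda)\le c\le-\psi(|b|)\},$$

and put $\xi_k=(\varepsilon_ka_k,\nu\psi(a_k))$ for $k\ge1$. Then $y_k=t_k(\varepsilon_k\psi'(\bar a_k),1)$ is normal to $C$ at $q_k=(\varepsilon_k\bar a_k,-\psi(\bar a_k))$. The input (17) satisfies

$$|r_k|\le\tfrac\sigma2(a_k-a_{k+1})+\tfrac\kappa2\big(\psi(a_k)-\psi(a_{k+1})\big),$$

and these bounds telescope. For $k=0$, let $q_0$ maximize $\langle y_0,\cdot\rangle$ on $C$. Then $|r_0|\le\lambda+\psi(\lambda)+\frac12(1+\sigma)(\lambda+\nu\psi(\lambda))$. Adding the two contributions completes the proof. ∎

It remains to produce the growth with dimension. The example consists of $d$ independent blocks with geometrically spaced time scales. Each block can sustain an output of order $\nu$ with little input. The blocks are loaded one at a time, slowest first, so their outputs accumulate while the total input stays bounded.

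**Lemma 10.** *Let $d\ge1$ be an integer. If $n\ge5d$, $p\ge\max\{4,d\}$, and $T\ge44\kappa^34^d$, then $\Gamma_p(\mathcal F_{m,L})\ge\nu\sqrt d/310$.*

*Proof.* Let $K=\lceil\nu\rceil$, so that $\sigma K\le2$ and $K\le\kappa$.

*One block.* Fix an integer $N\ge4K$. Let $\omega=\sqrt\sigma$ and $\theta^2=\sigma/(2N+K)\le1/9$. In the coordinates $(a,b,c^{(1)},c^{(2)},c^{(3)})$, let $C_N\subset\mathbb R^5$ be defined by

$$|c^{(1)}|\le\omega(10+\theta a),\qquad c^{(2)}\le10-\theta|a-b|,\qquad c^{(3)}\le-\theta|b|.$$

The states have the form $\xi_k=(\varepsilon_ka_k,\varepsilon_kb_k,c_k)$, with $0\le b_k\le a_k\le10/\theta$. Writing $t_k=(c_k+c_{k+1})/2\in\mathbb R^3$,

$$y_k=\Big(\varepsilon_k\tfrac{a_k-a_{k+1}}2,\ \varepsilon_k\tfrac{b_k-b_{k+1}}2,\ t_k\Big),\qquad s_k=\Big(\varepsilon_k\bar a_k,\ \varepsilon_k\bar b_k,\ \tfrac{c_k-c_{k+1}}2\Big).$$

Take $q_k=(\varepsilon_k\bar a_k,\varepsilon_k\bar b_k,q_k^{(1)},q_k^{(2)},-\theta\bar b_k)$. For $i=1,2$, set $q_k^{(i)}=0$ if $t_k^{(i)}=0$. Otherwise, choose $q_k^{(i)}$ to make the $i$th constraint active, with $q_k^{(1)}$ having the sign of $t_k^{(1)}$. Then $q_k\in C_N$.

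The block passes through three phases. Coordinates that are not mentioned stay constant.

1. *Charge.* Starting at an even time, repeat the four-step cycle $c^{(1)}:0,2\omega,-2\omega,0,0$ exactly $\lceil2/(\sigma\theta^2)\rceil$ times. Increase $a$ by $2\sigma\theta$ at each even step.

   At even steps, $y_k=\omega(-\omega\theta,0,\pm1,0,0)$ is normal to the first constraint. At odd steps, $y_k=0$. The phase lasts at most $30\nu^2N$ steps and ends with $8\le\theta a\le10$, $b=0$, and $c=0$. By (17), $|r_k|\le30\omega$.

   Before and after this phase, the block can wait for any length of time with $y_k=r_k=0$.

2. *Transfer.* Raise $c^{(2)}$ from $0$ to $K$ in unit steps, keep it there for $2N-K$ steps, and lower it to $0$ in unit steps. At each step, decrease $a$ and increase $b$ by $2\theta t_k^{(2)}$.

   Then $y_k=t_k^{(2)}(\varepsilon_k\theta,-\varepsilon_k\theta,0,1,0)$ is normal to the second constraint. The phase lasts $2N+K$ steps, and $\sum t_k^{(2)}=2KN$. It ends with $\theta b=4\theta^2KN\le4$, so $a\ge b$ throughout. By (17), $|r_k|\le20$.

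3. *Hold.* Over $N$ steps, ending at a time $T'$, raise $c^{(3)}$ from $0$ to $K$ in unit steps and then keep it there. At each step, decrease $b$ by $2\theta t_k^{(3)}$.

   Then $y_k=t_k^{(3)}(0,\varepsilon_k\theta,0,0,1)$ is normal to the third constraint. Since $\sum t_k^{(3)}=KN-K^2/2$, the final value is $\theta b_{T'}=\theta^2K(2N+K)=\sigma K$. During the first $K$ steps, $|r_k|\le8$. Afterward, $|y_k|\ge K$ and $r_k=(0,\varepsilon_k\sigma\theta K,0,0,\sigma K-\theta\bar b_k)$, so that
   $$|r_k|^2\le4(T'-k)^2/N^2+2/N.\tag{19}$$

*Combining the blocks.* Let $N_j=4^jK$ and $T'=44K^2N_d\le T$. Apply Lemma 8 to $C_{N_1}\times\dots\times C_{N_d}$.

Charge the blocks one after another, starting at time $0$. This takes at most $40\nu^2N_d$ steps. Let block $j$ hold during $[T'-N_j,T')$ and transfer immediately beforehand. Its transfer then lies in $[T'-4N_j,T'-N_j)$, and these intervals are disjoint and come after all charging.

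At any time, at most one block is transferring and at most one is in the first $K$ steps of its hold. The blocks covered by (19) have $N_j\ge T'-k$, so their bounds sum geometrically to less than $5$. Thus $|r_k|\le30$ during the last $4N_d$ steps. Since $\omega^p\le\nu^{-2}$ for $p\ge4$,

$$\|r\|_{pT'}\le30\,(44N_d)^{1/p}.$$

During the last $K$ steps, every block has an output of norm at least $K$. Hence $\|y\|_{pT'}\ge K^{1+1/p}\sqrt d$. The ratio of the norms is at least

$$\frac{K\sqrt d}{30\,(44\cdot4^d)^{1/p}}\ge\frac{\nu\sqrt d}{310}.\qquad∎$$

### C. Worst-Case Gains

The upper and lower bounds are now combined.

**Theorem 1.** *Consider the loop (1) with $\alpha=2/L$ and $\xi_0=0$. Let $\kappa\ge2$, $T\ge\kappa^4$, and $n\ge2$.*

*i) For $1\le p\le\infty$,* $\ \Gamma_p(\mathcal S_{m,L})\asymp\kappa\,(T/\kappa)^{|1/2-1/p|}$.

*ii) For $1\le p\le2$,* $\ \Gamma_p(\mathcal F_{m,L})\asymp\kappa+\sqrt\kappa\,T^{1/p-1/2}$.

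*iii) For $2\le p\le\infty$,* $\ \Gamma_p(\mathcal F_{m,L})\asymp\kappa\sqrt{\min\{p,n,\log T\}}$.

*If instead $n=1$, both gains are $\asymp\kappa$ for every $p$.*

*Proof.* Note that $\nu\asymp\kappa$ and $T\ge8\kappa$. The upper bounds are Lemmas 1, 2, and 5, and part i) is Lemma 7.

For $f(x)=\frac m2|x|^2$ and a constant input of unit norm, $\xi_k=\nu(1-(1-2/\kappa)^k)r_0$. Thus $|y_k|\ge\nu/2$ for $k\ge\kappa$, and

$$\Gamma_p(\mathcal F_{m,L})\ge\nu/4\quad\text{for every $p$ and $n$.}\tag{20}$$

This settles the case $n=1$.

For ii), apply Lemma 9 with $\lambda=1$ and $\psi(a)=a/\sqrt{4\nu T}$. Then $\|r\|_1\le4$ and $a_k-a_{k+1}\le1/(2T)$. It follows that $a_k\ge1/2$ for $k\le T$, so $|y_k|\ge\frac14\sqrt{\nu/T}$ for $1\le k<T$. The gain is at least $\frac1{32}\sqrt\nu\,T^{1/p-1/2}$. Together with (20), this proves ii).

For iii), let

$$d=\big\lfloor\min\{p,\ n/5,\ \log_4(T^{1/4}/44)\}\big\rfloor .$$

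If $p\ge4$ and $d\ge1$, then Lemma 10 applies because $\kappa^3\le T^{3/4}$, and $d\asymp\min\{p,n,\log T\}$. Otherwise, $\min\{p,n,\log T\}$ is bounded by an absolute constant, and (20) suffices. ∎

## IV. Discussion and Extensions

### A. Stability for a Fixed Objective

The examples behind Theorem 1 depend on the horizon. The loss of stability also occurs for a single function and a single input, at every condition number above one.

**Theorem 2.** *Consider the loop (1) with $0<m<L$, $\alpha=2/L$, $\xi_0=0$, and $n\ge2$.*

*i) For every positive sequence $\beta\notin\ell_2$, there are $f\in\mathcal S_{m,L}$ and an input with $|r_k|\le\beta_k$ whose output is unbounded.*

*ii) There are $f\in\mathcal F_{m,L}$ and an input in $\ell_1$ whose output lies in no $\ell_p$ with $p<2$.*

*iii) The loop is $\ell_p$-stable for every $f\in\mathcal S_{m,L}$ if and only if $p=2$. It is $\ell_p$-stable for every $f\in\mathcal F_{m,L}$ if and only if $2\le p\le\infty$.*

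*Proof.* For i), assume without loss of generality that $\beta_k\le1$. Two kinds of steps satisfy (16):

$$\begin{aligned}
&\text{charge:}&& t_k=\frac{\beta_k}{2(1+\sigma)},&&R_{k+1}^2=R_k^2+4t_k^2;\\
&\text{release:}&& t_k=\frac{R_k}{4(1+\sigma)},&&R_{k+1}=R_k-2t_k .
\end{aligned}$$

For $j=1,2,\dots$, charge until $R_k\ge j$ and then release once. Each stage terminates because $\beta\notin\ell_2$. A release at most halves the radius, so $R_k\to\infty$ and Lemma 6 applies. The output at the $j$th release has norm at least $j/(4+4\sigma)$.

For ii), apply Lemma 9 with $\psi(a)=e^{-1/a}$ and a sufficiently small $\lambda\le1/2$. By (18), $a_k\to0$, and by convexity, $t_k\ge\nu\psi(\bar a_k)$. For $1\le p<2$ and all large $k$,

$$t_k^p=\frac{t_k^{p-1}(a_k-a_{k+1})}{2\psi'(\bar a_k)}\ge\frac{\nu^{p-1}}2\,\bar a_k^2\,e^{(2-p)/\bar a_k}(a_k-a_{k+1})\ge\frac{a_k-a_{k+1}}{a_k}.$$

Every tail of the series formed by the last expression is at least one, so $y\notin\ell_p$.

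For iii), the failures follow from ii) and from i) with $\beta_k=(k+1)^{-1/2}$. Stability follows from Lemmas 1 and 5, after replacing $m$ by $\min\{m,L/2\}$. ∎

### B. Comparison with Quadratic Objectives

None of the growth in $p$, $n$, or $T$ can be detected on quadratics. Let $\kappa\ge2$, let $f\in\mathcal F_{m,1}$ be quadratic, and put $\Theta=I-\nabla^2f$. Then

$$y_k=\Theta r_k+\sum_{j\ge0}2\Theta^2(2\Theta-I)^jr_{k-1-j}.$$

The spectrum of $\Theta$ lies in $[0,1-m]$, so the $j$th coefficient has norm at most $2(1-2m)^j+2(j+2)^{-2}$. The gain is therefore at most $\kappa+3$ in every $\ell_p$ and every dimension.

### C. Extension to Smaller Step Sizes

Let $\kappa\ge2$, $0<\alpha\le2/L$, and $D=\alpha/2$. Since $\mathcal F_{m,L}\subset\mathcal F_{m,2/\alpha}$, Lemma 5 applies with $L$ replaced by $2/\alpha$. In terms of the original input of [1], every $f\in\mathcal F_{m,L}$ satisfies

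$$\|y\|_p\le\frac{130}{m}\sqrt{\min\{p,n\}}\;\|\mathbf r_1\|_p,\qquad2\le p\le\infty .$$

This bound does not deteriorate as $\alpha$ approaches $2/L$.

Conversely, a finite trajectory depends continuously on $\alpha$, so each finite-horizon example persists for step sizes sufficiently close to $2/L$. For $n\ge2$, no infinite-horizon $\ell_p$ gain bound can hold uniformly over $\alpha<2/L$, either on $\mathcal S_{m,L}$ for $p\ne2$ or on $\mathcal F_{m,L}$ for $p<2$.

## V. Closing Remarks

The input-output guarantee of [1] at $\alpha=2/L$ has been examined in every $\ell_p$ space. In dimension two and above, the exponent supplied by the weak passivity theorem is the only one valid for all sector-bounded gradients. Smooth strong convexity adds exactly the exponents $p>2$, including bounded-input bounded-output stability with a gain of order $\kappa\sqrt n$ for $\kappa\ge2$. The absolute constants have not been optimized, and matching bounds are not claimed for $1<\kappa<2$ or $T<\kappa^4$. All results concern the input channel $\bar{\mathbf r}_2=\mathbf 0$ used in [1]; an error added to the gradient alone is a different input.
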